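# Step Size and Phase Transition of Iterative Thresholding for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative shrinkage-thresholding (IST) is approximate message passing without the Onsager term. Generating functional analysis describes any fixed number of its iterations, while the classical convergence theory needs a step size that vanishes with the compression rate. We analyze the long-time dynamics for Gaussian matrices with $M$ rows and any step size $1/c\le1$. IST can be steered to a LASSO solution with $pM$ nonzero entries if $(1+\sqrt p)^2<2c$. No threshold sequence makes it converge there if $(1+\sqrt p)^2>2c$. This gives an explicit phase boundary for each step size. With step size $1/2$, IST reconstructs exactly and geometrically fast up to the whole Donoho–Tanner curve, and no larger step size has this property. With unit step size, no threshold sequence reconstructs a Bernoulli–Gaussian signal with more than $(3-2\sqrt2)M$ nonzero entries.

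## I. Introduction

The subject of this paper is the reconstruction limit of iterative thresholding. A sparse vector $x_0\in\mathbb R^N$ is to be recovered from

$$y=Ax_0+\omega\in\mathbb R^M,$$

where $A$ is a Gaussian matrix, $\omega$ is noise, and $M/N\to\delta<1$. Without noise, $\ell_1$ minimization succeeds when $\delta$ exceeds the Donoho–Tanner (DT) threshold [1]. Approximate message passing (AMP) attains the same threshold, and state evolution (SE) describes its dynamics [2], [3].

IST lacks the Onsager term of AMP, and its measured thresholds are much worse [2], [4]. Mimura [5] derived its dynamics by generating functional analysis (GFA). He observed reconstruction at step size $1/3$, and vibration or divergence at step size $1$. Equations of this type are now rigorous [6]–[8]. They do not by themselves tell which of these behaviours occurs in the long run.

The convergence theory of IST requires a step size below $2/\|A\|^2\approx2/(1+\delta^{-1/2})^2$ [9], [10]. This is less than $1/2$, and is about $2\delta$ for small $\delta$. Analyses of decreasing thresholds, such as [11], [12], assume restricted eigenvalue or coherence conditions and do not locate a phase transition.

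The closest result is that of Oymak, Recht and Soltanolkotabi [13], for projected gradient descent with $\|x_0\|_1$ known. They reach the DT curve with step size $0.99/(1+\delta^{-1/2})^2$. Their guarantees need $4$ times as many measurements for a tuned step of order one, and $6.85$ times as many for the unit step. Ablin et al. [14] adapt the step to the current support and estimate the gain by the Marchenko–Pastur law. The support selected by the LASSO depends on $A$, however, and we shall see that its top eigenvalue can be arbitrarily far above the Marchenko–Pastur edge.

We determine which fixed points IST can reach at each step size, and derive the phase boundary from this. Two ideas are used.

- A threshold proportional to the residual norm removes the outlying eigenvalue.
- An instability of the remaining spectrum cannot be removed by any threshold sequence. We prove this by analytic continuation in the equations for the response function.

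Section II defines the algorithms. Section III states the results, Section IV evaluates them in examples, and Section V is a summary. All proofs are in the Appendix.

## II. Settings and Algorithms

The entries of $x_0$ are i.i.d. copies of a variable $X_0$ with $\mathbb EX_0^2<\infty$ and $\mathbb P(X_0\ne0)=\rho\in(0,1)$. This includes the Bernoulli–Gaussian law of [5]. The entries of $A$ and $\omega$ are i.i.d. $\mathcal N(0,1/M)$ and $\mathcal N(0,\sigma_\omega^2)$, and $x_0,A,\omega$ are independent. Put $\gamma=\delta^{-1/2}$.

For vectors of either length we use $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. The *measure* of an index set is its size divided by $N$. The notation $p\in\partial|x|$ means that $|p|\le1$, with $p=\operatorname{sign}x$ wherever $x\neq0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Definition 1.** Fix $c\ge1$. IST with step size $1/c$ starts at $x^{(0)}=0$ and iterates

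$$r^{(t)}=Ax^{(t)}-y,\qquad x^{(t+1)}=\eta_t\big(x^{(t)}-c^{-1}A^\top r^{(t)}\big).\tag{1}$$

The functions $\eta_t$ act componentwise. They are Lipschitz, nonconstant and independent of $N$. Unless stated otherwise, $\eta_t=\eta(\cdot\,;\theta_t)$, where $\eta(u;\theta)=\operatorname{sign}(u)(|u|-\theta)_+$ and $\theta_t\ge0$. □

**Definition 2.** The *residual rule* with parameters $\alpha_t>0$ takes $\theta_t=\alpha_t\gamma\|r^{(t)}\|/c$. □

This is the usual threshold policy of AMP. It makes (1) a proximal gradient method for the square-root LASSO [15], [16]. Its thresholds have deterministic limits as $N\to\infty$, so our negative results cover it too.

## III. Analysis

We first write the effective process of GFA in operator form. Take a probability space carrying $X_0$ and an independent sequence of i.i.d. standard normal variables. Let $\mathcal H$ be its $L^2$ space, and let $\mathcal G\subset\mathcal H$ be the closed span of the normal variables. Let $\mathcal K=\mathcal H\oplus\mathbb Re_\omega$, with $e_\omega$ a unit vector, and let $J$ project $\mathcal K$ onto $\mathcal H$.

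**Definition 3.** Fix a linear isometry $S:\mathcal K\to\mathcal K$ with range $\mathcal G$, and put

$$\mathsf A=I+\gamma S^*:\mathcal H\to\mathcal K,\qquad \mathsf A^*=J+\gamma S,\qquad \mathsf y=\mathsf AX_0+\sqrt\delta\,\sigma_\omega e_\omega .$$

The *effective process* $X^{(t)}\in\mathcal H$ is iteration (1) with $(\mathsf A,\mathsf y)$ in place of $(A,y)$. Its residual is $r_t$, and the argument of $\eta_t$ is $U_t$. □

**Proposition 1.** For fixed $t$, the inner products among $x_0,x^{(0)},\dots,x^{(t)}$ converge in probability to those among $X_0,X^{(0)},\dots,X^{(t)}$. In particular, the mean squared error (MSE) converges to $\sigma_t^2=\|X^{(t)}-X_0\|^2$. □

This restates the known limit [5]–[8]. The term $S$ produces the Gaussian field and $S^*$ produces the retarded self-interaction, as in the decomposition of [17].

The fixed points are described by SE. For a standard normal $Z$ independent of $X_0$, let

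$$R(\alpha,\tau)=\tau^{-2}\,\mathbb E\big(\eta(X_0+\tau Z;\alpha\tau)-X_0\big)^2,\qquad P(\alpha,\tau)=\mathbb P(|X_0+\tau Z|>\alpha\tau).$$

Let $\mathcal I=(\alpha_0,\infty)$ be the largest such interval on which

$$\delta\sigma_\omega^2/\tau^2+R(\alpha,\tau)=\delta\tag{2}$$

has a root $\tau_\alpha>0$ with $P_\alpha:=P(\alpha,\tau_\alpha)<\delta$. Put

$$\lambda_\alpha=\alpha\tau_\alpha(1-P_\alpha/\delta),\qquad E_\alpha=\tau_\alpha^2R(\alpha,\tau_\alpha).$$

Then $\lambda_\alpha$ takes every positive value. The numbers $E_\alpha$ and $P_\alpha$ are the SE values of the MSE and the density of the LASSO with penalty $\lambda_\alpha$ [18], [19].

**Definition 4.** A run *settles* if $\theta_t$ has a positive limit, $\sigma_t$ is bounded, and $\|X^{(t+1)}-X^{(t)}\|\to0$. □

The step size enters our results through

$$\kappa_c=\min\{1,(\sqrt{2c}-1)^2\}.$$

**Theorem 1.** Let $\sigma_\omega\ge0$ and $\alpha\in\mathcal I$.

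(a) If $P_\alpha<\kappa_c\delta$, the residual rule settles for some nonincreasing sequence $\alpha_t$ that is eventually equal to $\alpha$. Moreover, $c\theta_t\to\lambda_\alpha$ and $\sigma_t^2\to E_\alpha$ geometrically.

(b) If a run with any threshold sequence settles and $c\theta_t\to\lambda_\alpha$, then $\sigma_t^2\to E_\alpha$ and $P_\alpha\le\kappa_c\delta$.

(c) Suppose $P_\alpha>\kappa_c\delta$ and $c\theta_t=\lambda_\alpha$ for all large $t$. Then either $\sigma_t$ is unbounded, or the run vibrates with period two:

$$\|X^{(t+2)}-X^{(t)}\|\to0,\qquad \limsup_t\|X^{(t+1)}-X^{(t)}\|>0.\qquad\square$$

As $\tau\downarrow0$, the functions $P(\alpha,\tau)$ and $R(\alpha,\tau)$ increase to

$$P(\alpha)=\rho+2(1-\rho)\Phi(-\alpha),\qquad R(\alpha)=(1+\alpha^2)P(\alpha)-2(1-\rho)\alpha\varphi(\alpha).$$

The DT threshold is $\delta_{\rm DT}(\rho)=\min_\alpha R(\alpha)$ [2]. We define

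$$\boxed{\ \delta_c(\rho)=\min_{\alpha\ge0}\ \max\{R(\alpha),\,P(\alpha)/\kappa_c\}.\ }\tag{3}$$

Differentiation gives $R''=2P$ and $\alpha R'=2(R-P)$. Thus $R$ has a unique minimizer, and $P=R$ there. Hence $\delta_c=\delta_{\rm DT}$ for $c\ge2$, while $\delta_c(\rho)>\delta_{\rm DT}(\rho)$ for every $\rho$ when $c<2$.

**Corollary 1.** Let $E^*$ be the infimum of $\lim_t\sigma_t^2$ over all runs that settle. If $\delta>\delta_c(\rho)$, there is $C$ such that $E^*\le C\sigma_\omega^2$ for all $\sigma_\omega\ge0$. If $\delta<\delta_c(\rho)$, then $E^*$ is bounded away from zero for all small $\sigma_\omega\ge0$. □

Thus (3) is the IST counterpart of the noise-sensitivity phase transition [19]. Above this boundary, reconstruction is exact at finite $N$.

**Theorem 2.** Let $\sigma_\omega=0$ and $\delta>\delta_c(\rho)$. There are a nonincreasing, eventually constant sequence $\alpha_t$ and constants $C<\infty$, $q<1$, all independent of $N$, such that the residual rule satisfies

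$$\mathbb P\big(\|x^{(t)}-x_0\|\le Cq^t\ \text{ for all }t\ge0\big)\to1 .\qquad\square$$

The last theorem applies to all runs, whether they settle or not. Call $\{\eta_t\}$ a *shrinkage sequence* if each $\eta_t$ is nondecreasing, $\sup_{t,u}|\eta_t(u)-u|<\infty$, and

$$\liminf_t\ \operatorname*{ess\,inf}_{|u|\ge a}\eta_t'(u)\ge1\quad\text{for every }a>0.$$

Soft, firm, SCAD and garrote functions with thresholds tending to zero are examples.

**Theorem 3.** Let $\sigma_\omega=0$.

(a) For every $c<2$ there is $\rho_c<1$ such that, if $\rho_c<\rho<\delta<1$, no threshold sequence gives $\sigma_t\to0$.

(b) Let $c=1$, let $X_0$ be unbounded, and let $\rho/\delta>3-2\sqrt2$. Then no threshold sequence, and no shrinkage sequence, gives $\sigma_t\to0$. □

Since $\rho<\delta_{\rm DT}(\rho)<1$, Theorems 2 and 3(a) show that **IST attains the whole DT curve if and only if its step size is at most $1/2$.**

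The value $1/2$ does not follow from the Marchenko–Pastur law alone. Let $T$ be the support of a LASSO fixed point, and let $n$ be its normalized residual. The optimality condition gives $\|1_T\mathsf A^*n\|^2=\alpha^2P_\alpha/\delta$, so the Gram operator on $T$ has at least this norm. Near the DT curve, this quantity diverges as $\rho\to0$. With a frozen threshold, any fixed step size is therefore linearly unstable there.

The residual rule replaces $\mathsf A$ in the linearized iteration by its component orthogonal to $n$. We show that this component has norm at most $1+\sqrt{P_\alpha/\delta}$ on $T$. The converse rests on the following statement.

**Proposition 2.** Let $0<s\le1$, $(1+s)^2>2c$ and $\gamma\le\gamma_0$. There is $\epsilon=\epsilon(s,c,\gamma_0)>0$ such that, for any threshold sequence, $\sigma_t$ is unbounded whenever some event $T$ satisfies

$$|\gamma^2\mathbb P(T)-s^2|<\epsilon,\qquad \limsup_t\mathbb P\big(\{X^{(t)}\ne0\}\,\triangle\,T\big)<\epsilon .\qquad\square$$

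This is stronger than linear instability. It also excludes sequences tuned to land exactly on a stable manifold, and it needs no perturbation of the initial point.

## IV. Examples

The numbers below are rounded evaluations of (3) and Theorem 3(b). For $\rho=0.1$, the density used in [5], we obtain:

| Step size $1/c$ | $1$ | $2/3$ | $\le1/2$ |
|---|---|---|---|
| $\delta_c(0.1)$ | $0.67$ | $0.38$ | $0.33$ (DT) |

The successful run in Fig. 1(a) of [5] has $\delta=0.5$ and $c=3$. At that point $c=1.5$ already suffices, whereas $c=1$ fails for every threshold sequence. The failed runs in Fig. 1(b) and (c) have $\delta=0.8$ and $c=1$. They fail because of their thresholds, since Theorem 2 applies there.

For $\delta=0.5$ and unit step size, IST can reconstruct a Bernoulli–Gaussian signal up to $\rho\approx0.072$, and cannot beyond $\rho\approx0.086$. The DT limit is $\rho\approx0.193$.

For very sparse signals the loss is of lower order. Taking $\alpha^2=2\ln(1/\rho)$ in (3) gives $\delta_c(\rho)\le(2+o(1))\rho\ln(1/\rho)$ as $\rho\to0$. Even the unit step therefore attains the leading term of the DT threshold.

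## V. Summary

We determined which LASSO solutions IST can reach at a given step size, and obtained the phase boundary (3). At step size $1/2$, omitting the Onsager term costs no measurements. At step size $1$, it limits Bernoulli–Gaussian signals to $\rho/\delta\le3-2\sqrt2$, however the thresholds are tuned.

The negative results take $N\to\infty$ before $t\to\infty$, as GFA does. For $c<2$, we proved that (3) is sharp among runs that settle. We have not determined whether other runs, such as persistently vibrating ones, can reconstruct between (3) and the regions excluded by Theorem 3.

## Appendix

### A. The effective process

Put $h_t=X^{(t)}-X_0-\sqrt\delta\sigma_\omega e_\omega$, so that $r_t=(I+\gamma S^*)h_t$. Let $Q_0,Q_1,\dots$ be the Gram–Schmidt vectors of $h_0,h_1,\dots$, and put $Z_j=SQ_j$. The $Z_j$ are i.i.d. standard normal and independent of $X_0$.

We claim that $X^{(t)}$ is a Lipschitz function of $X_0,Z_0,\dots,Z_{t-1}$, and that $h_0,\dots,h_t$ are linearly independent. Assume this at time $t$. Every element of $\mathcal G$ orthogonal to $Z_0,\dots,Z_{t-1}$ is then orthogonal to $h_t$. Therefore

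$$r_t=\sum_{j\le t}\langle Q_j+\gamma Z_j,h_t\rangle Q_j,\qquad \mathsf A^*r_t=\sum_{j\le t}\langle Q_j+\gamma Z_j,h_t\rangle(JQ_j+\gamma Z_j).\tag{4}$$

The coefficient with $j=t$ is $\langle Q_t,h_t\rangle>0$. So $U_t$ is a function of the earlier variables plus a nonzero multiple of $Z_t$. It has an everywhere positive density, and $X^{(t+1)}$ is not a function of the earlier variables. This proves the claim.

*Proof of Proposition 1.* We use Bolthausen's conditioning [20], [3]. Write $\omega=\sigma_\omega\sqrt M\,a$ with $a\sim\mathcal N(0,I/M)$, and put

$$\tilde A=[A,a],\qquad \tilde h_t=(x^{(t)}-x_0,-\sigma_\omega\sqrt M).$$

Then $r^{(t)}=\tilde A\tilde h_t$. Let $q_j$ be the Gram–Schmidt vectors of the $\tilde h_j$, and let $m_j$ be those of the $\tilde Aq_j$. Reveal $\tilde Aq_0,\tilde A^\top m_0,\tilde Aq_1,\dots$ in this order. Each query is determined by $x_0$ and the earlier answers, so the unrevealed block stays Gaussian. Conditionally on the answers,

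$$\tilde A\overset d=\sum_{j\le t}m_j\langle a_j,\cdot\,\rangle+\Pi_mG\,\Pi_q,\qquad a_j=\tilde A^\top m_j=q_j+\gamma z_j+o(1).\tag{5}$$

Here $G$ is an independent copy of $\tilde A$, and $\Pi_m,\Pi_q$ project off the $m_j$ and the $q_j$. The $z_j$ are independent standard normal vectors, completed in finitely many directions by auxiliary randomness. The term $o(1)$ tends to zero in norm, in probability.

It follows that $\tilde A^\top r^{(t)}=\sum_{j\le t}\langle a_j,\tilde h_t\rangle a_j$, which has the form (4). Use induction and the law of large numbers. All coefficients converge to those in (4), and each iterate equals, up to $o(1)$, its limiting Lipschitz function applied to the rows of $(x_0,z_0,z_1,\dots)$. The same induction covers the residual rule, because $\eta$ is Lipschitz in $\theta$. □

### B. Fixed points

The scalar facts below are known [18], [19], [21]. We include a proof that also covers $\sigma_\omega=0$.

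**Lemma 1.** The interval $\mathcal I$ is nonempty. On it, $\tau_\alpha$ is unique and continuous, $P_\alpha$ is strictly decreasing, and $\lambda_\alpha$ takes every positive value. For $\alpha_1\in\mathcal I$, the values $\tau_\alpha$ with $\alpha\ge\alpha_1$ lie in a compact subset of $(0,\infty)$.

*Proof.* Put $\ell=-\ln\tau$, $m=X_0/\tau$, $I_m=\int_{-\alpha}^\alpha\varphi(u-m)\,du$ and $\varphi_\pm=\varphi(\alpha-m)\pm\varphi(\alpha+m)$. The partial derivatives of $R(\alpha,\tau)$ and $P(\alpha,\tau)$ are

$$\partial_\ell R=2\mathbb E[m^2I_m],\quad \partial_\alpha R=2(\alpha P-\mathbb E\varphi_+),\quad \partial_\ell P=\mathbb E[m\varphi_-],\quad \partial_\alpha P=-\mathbb E\varphi_+ .$$

So the left side of (2) is strictly decreasing in $\tau$, and any root is unique and smooth in $\alpha$. A root exists exactly when $\mathbb E\eta(Z;\alpha)^2<\delta$ and either $\sigma_\omega>0$ or $R(\alpha)>\delta$. Since $I_m\le1$, we have $R(\alpha,\tau)\le\mathbb E\eta(Z;\alpha)^2+\mathbb EX_0^2/\tau^2$. Hence

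$$\tau_\alpha^2\le\frac{\delta\sigma_\omega^2+\mathbb EX_0^2}{\delta-\mathbb E\eta(Z;\alpha)^2}.$$

All large $\alpha$ therefore belong to $\mathcal I$. Also $2\Phi(-\alpha_0)\le\delta$, so $\alpha_0>0$ and $\mathbb E\eta(Z;\alpha_0)^2<2\Phi(-\alpha_0)\le\delta$. Thus $\tau_\alpha$ is bounded on $\mathcal I$. It stays away from zero as $\alpha\to\infty$, because $R(\alpha,\tau)\to\infty$ when $\alpha\to\infty$ and $\tau\to0$.

Consequently $\lambda_\alpha\to\infty$ as $\alpha\to\infty$. As $\alpha\downarrow\alpha_0$, we have $\lambda_\alpha\to0$. Otherwise $\tau_\alpha$ and $\delta-P_\alpha$ would stay away from zero along a sequence, and $\mathcal I$ would extend past $\alpha_0$.

Finally, $\varphi_-=mI_m-\int_{-\alpha}^\alpha u\varphi(u-m)\,du$ gives $0\le m\varphi_-\le m^2I_m$. Differentiating (2) gives $d\ell/d\alpha<\mathbb E\varphi_+/\mathbb E[m^2I_m]$. Together these imply $dP_\alpha/d\alpha<0$. □

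**Lemma 2.** For $\alpha\in\mathcal I$ there is a unit vector $n\in\mathcal K$, continuous in $\alpha$, with the following properties. Put $\tau=\tau_\alpha$ and

$$Z=-Sn,\qquad X_\alpha=\eta(X_0+\tau Z;\alpha\tau),\qquad p=\frac{X_0+\tau Z-X_\alpha}{\alpha\tau}\in\partial|X_\alpha|.$$

Then

$$Jn=\frac{X_\alpha-X_0}{\sqrt\delta\,\tau},\qquad \mathsf AX_\alpha-\mathsf y=\sqrt\delta\,\tau(1-P_\alpha/\delta)\,n,\qquad \mathsf A^*n+\alpha\gamma p=0 .\tag{6}$$

Let $\Pi$ project off $n$. If the event $T$ depends only on $(X_0,Z)$, and $v\in\mathcal H$ is supported on $T\cup F$, then

$$\big|\,\|\Pi\mathsf Av\|-\|\Pi v\|\,\big|\le\gamma\sqrt{\mathbb P(T)}\,\|\Pi v\|+\gamma(3\mathbb P(F))^{1/4}\|v\| .\tag{7}$$

*Proof.* By (2), the map

$$n\mapsto\frac{\eta(X_0-\tau Sn;\alpha\tau)-X_0-\sqrt\delta\sigma_\omega e_\omega}{\sqrt\delta\,\tau}$$

preserves the unit sphere of $\mathcal K$. For jointly normal standard variables $Z,Z'$, the Hermite expansion gives

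$$\mathbb E(f(Z)-f(Z'))^2\le\mathbb Ef'(Z)^2\,\mathbb E(Z-Z')^2 .$$

The map is therefore a contraction with constant $\sqrt{P_\alpha/\delta}<1$. Let $n$ be its fixed point, which is continuous in $\alpha$. Gaussian integration by parts gives $S^*X_\alpha=-\tau P_\alpha n$, and (6) follows.

For (7), note that $\Pi\mathsf Av=\Pi v+\gamma\Pi S^*v$. The norm $\|\Pi S^*v\|$ is the supremum of $\langle g,v\rangle$ over unit vectors $g\in\mathcal G$ orthogonal to $Z$. Such a $g$ is independent of $(X_0,Z)$. Hence $1_Tg$ is orthogonal to $n$ and has norm $\sqrt{\mathbb P(T)}$. Finally, $\|1_Fg\|\le(3\mathbb P(F))^{1/4}$ by the Cauchy–Schwarz inequality. □

### C. Convergence under the residual rule

The next lemma holds both at finite $N$ and for the effective process. Given a set $T$ and a small number $\pi>0$, call a vector *confined* if its support outside $T$ has measure at most $\pi$. Call $T'\supset T$ *admissible* if $T'\setminus T$ has measure at most $2\pi$.

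**Lemma 3.** Fix $\beta,\pi,\mu\in(0,1)$, $\alpha_1>0$ and a bound on $\|A\|$. There are $\epsilon_0,C>0$ with the following property.

Let $\bar x$ have residual $\bar r\ne0$. Put $n=\bar r/\|\bar r\|$, let $\Pi$ project off $n$, and put $\tilde B=I-c^{-1}A^*\Pi A$. Suppose that $\alpha\ge\alpha_1$, $\bar p\in\partial|\bar x|$, and

$$\|A^*n+\alpha\gamma\bar p\|\le\nu\le\epsilon_0,\qquad T\supset\{|\bar p|>1-\beta\}.$$

Let $e$ be confined, with $\|e\|=\epsilon\|\bar r\|$ and $\epsilon\le\epsilon_0$. Suppose that

$$\|1_{T'}\tilde Be\|\le(1-\mu)\|e\|\quad\text{for all admissible }T'\supset\operatorname{supp}e.\tag{8}$$

Then one step of the residual rule with parameter $\alpha$ maps $\bar x+e$ to $\bar x+e'$, where $e'$ is confined and

$$\|e'\|\le(1-\mu)\|e\|+C(\epsilon^2+\nu)\|\bar r\|.$$

*Proof.* Let $r=\bar r+Ae$ and $\theta=\alpha\gamma\|r\|/c$. The argument of the threshold function is $\bar x+\theta\bar p+v$, where

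$$v=e-c^{-1}A^*(r-\|r\|n)-c^{-1}\|r\|(A^*n+\alpha\gamma\bar p).$$

Since

$$r-\|r\|n=\Pi Ae-\frac{\|\Pi Ae\|^2}{\|r\|+\langle n,r\rangle}\,n,$$

we have $\|v-\tilde Be\|\le C(\epsilon^2+\nu)\|\bar r\|$.

For every $\theta$ we have $\eta(\bar x+\theta\bar p;\theta)=\bar x$. Hence $|e'|\le|v|$ pointwise. Outside $T$, moreover, $e'=0$ unless $|v|>\beta\theta$. That set has measure at most $\|v\|^2/(\beta\theta)^2\le C(\epsilon+\nu)^2\le\pi$. Now apply (8) with $T'=T\cup\operatorname{supp}e\cup\operatorname{supp}e'$. □

*Proof of Theorem 1(a).* Write $\alpha_1$ for the target parameter. For $\alpha\ge\alpha_1$, put

$$T_\alpha=\{|p|>1-\beta\}=\{|X_0+\tau_\alpha Z|>(1-\beta)\alpha\tau_\alpha\}.$$

By Lemma 1, we can fix $\beta$ so that $\gamma^2\mathbb P(T_\alpha)\le\bar s^2<\kappa_c$ for all $\alpha\ge\alpha_1$.

Outside $T_\alpha$ we have $Jn=-X_0/(\sqrt\delta\tau_\alpha)$, and $\|1_{T_\alpha^c}X_0\|$ is bounded below uniformly in $\alpha$. For small $\pi$, every $v$ supported on an admissible set $T'$ therefore satisfies

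$$\|\Pi v\|\ge\|1_{(T')^c}Jn\|\,\|v\|\ge b\|v\|$$

with a uniform $b>0$. Decrease $\pi$ further. Since $\bar s<1$ and $(1+\bar s)^2<2c$, inequality (7) gives a uniform $\mu>0$ with

$$c\mu\|v\|^2\le\|\Pi\mathsf Av\|^2\le c(2-\mu)\|v\|^2 .$$

This implies (8).

Apply Lemma 3 at $\bar x=X_\alpha$ with $\nu=0$. There is a radius, uniform in $\alpha\ge\alpha_1$, within which a confined error contracts geometrically. Its support outside $T_\alpha$ then has measure tending to zero.

Since $X_\alpha\to0$ as $\alpha\to\infty$, the initial point $0$ lies within this radius for some large $\alpha$. Both $X_\alpha$ and $1_{T_\alpha}$ are continuous in $\mathcal H$. We can therefore pass from that $\alpha$ to $\alpha_1$ through finitely many closely spaced values, iterating finitely often at each. At $\alpha_1$ the iterates converge geometrically to $X_{\alpha_1}$. Equation (6) gives the limit of the thresholds. □

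### D. Exact reconstruction at finite size

We use the inequalities of Slepian and Gordon in the following form [22], [23]. Let $G$ be distributed as $A$, and let $z\in\mathbb R^N$, $\tilde z\in\mathbb R^M$, $z'\in\mathbb R$ be independent standard normal. Put

$$\mathcal X=\langle m,Gv\rangle+M^{-1/2}\|m\|\|v\|z',\qquad \mathcal Y=\sqrt{N/M}\,\big(\|v\|\langle\tilde z,m\rangle+\|m\|\langle z,v\rangle\big).$$

Add the same continuous deterministic function to both processes, on a compact index set. Then the maximum of the first is stochastically at most that of the second. On a product index set, $\min_v\max_m$ of the first is stochastically at least that of the second. Applying such comparisons after conditioning on an iteration follows Celentano [24].

*Proof of Theorem 2.* Let $\alpha_+$ be the largest root of $R(\alpha)=\delta$. Since $\delta>\delta_c$, we have $P(\alpha_+)<\kappa_c\delta$, and $R<\delta$ just to the left of $\alpha_+$. The proof of Lemma 1 shows that every $\alpha'>\alpha_+$ lies in $\mathcal I$ and has $P_{\alpha'}<P(\alpha_+)$. It also gives $\tau_{\alpha'}\to0$ as $\alpha'\downarrow\alpha_+$.

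Fix $\beta,\pi>0$ so small that

$$\bar s=\gamma\sqrt{P((1-\beta)\alpha_+)}+\gamma(7\pi)^{1/4}\quad\text{satisfies}\quad\bar s^2<\kappa_c .$$

The remaining parameters are chosen in this order:

1. small $\epsilon>0$, then smaller $\nu>0$;
2. $\alpha<\alpha_+$ close to $\alpha_+$;
3. $\alpha'>\alpha_+$ close to $\alpha_+$;
4. a large time $t_0$.

Until time $t_0$, use the sequence of Theorem 1(a) with target $\alpha'$. Afterwards use $\alpha$. Constants $C$ below do not depend on these four choices.

Write $h_t=x^{(t)}-x_0$, $\bar u=h_{t_0}/\|h_{t_0}\|$ and $n=A\bar u/\|A\bar u\|$, and let $\Pi$ project off $n$. Let $\bar p\in\partial|x^{(t_0)}|$ be the amount removed by the last thresholding, divided by its threshold. Put

$$T=\operatorname{supp}x_0\cup\{|\bar p|>1-\beta\}.$$

By Appendix A and (6), with probability tending to one, $\|A\|\le C$ and

$$\|A^\top n+\alpha\gamma\bar p\|\le\nu/2,\qquad \|A\bar u\|\ge1/C,\qquad \|h_{t_0}\|\le2\sqrt\delta\,\tau_{\alpha'} .\tag{9}$$

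*Step 1: uniform bounds.* With probability tending to one, every $v$ supported on an admissible set satisfies

$$b_0\|v\|\le\|Av\|,\qquad \|\Pi Av\|\le(1+\bar s)\|v\|,\tag{10}$$

where $b_0>0$ depends only on $\bar s$ and $\delta$.

For the first bound, admissible sets have size at most $\bar s^2M$. A fixed unit vector has $\|Av\|\le2b_0$ with probability at most $(Cb_0)^M$. A net on each support and a union bound give a failure probability of at most $2^N(C/b_0)^{\bar s^2M}(Cb_0)^M+o(1)$. This tends to zero for small $b_0$.

For the second bound, condition as in (5) through time $t_0$. This determines $T$ and $n$. Write a unit vector $m\perp n$ as $m=\sum_jb_j'm_j+m'$, with $m'$ orthogonal to all $m_j$. For a unit vector $v$, Slepian's inequality replaces $\langle m,Av\rangle$, up to $o(1)$, by

$$\sum_jb_j'\langle q_j,v\rangle+\|m'\|\|\Pi_qv\|+\gamma\langle g,v\rangle,\qquad g=\sum_jb_j'z_j+\|m'\|z .$$

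The first two terms sum to at most $1$.

The coefficients of $g$ range over a sphere of fixed dimension. So the empirical moments of $g$ and $1_Tg$ converge uniformly to those of the corresponding standard normal variable in the effective process. Let $Z$ be the variable of Lemma 2 for $\alpha'$. As $t_0\to\infty$, the condition $m\perp n$ makes the correlation of $g$ with $Z$ tend uniformly to zero. At the same time, $1_T$ tends to the indicator of

$$\{X_0\ne0\}\cup\{|Z|>(1-\beta)\alpha'\}.$$

Hence, uniformly over admissible $T'$,

$$\|1_{T'}g\|\le\sqrt{P((1-\beta)\alpha_+)}+(6\pi)^{1/4}+o(1).$$

This proves (10).

Next put $\Psi(h)=\|Ah\|+\alpha\gamma\langle|x_0+h|-|x_0|,1\rangle$. By convexity,

$$\Psi(h)\ge\|Ah\|+\alpha\gamma\max_{p\in\partial|x_0|}\langle p,h\rangle .$$

The right side is positively homogeneous. Gordon's inequality bounds its minimum over $\|h\|=1$ from below by $1-\gamma\operatorname{dist}(z,\alpha\,\partial|x_0|)-o(1)$, and the squared distance tends to $R(\alpha)<\delta$. So, with probability tending to one,

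$$\Psi(h)\ge b_1\|h\|\quad\text{for all }h,\qquad b_1=\tfrac12\big(1-\gamma\sqrt{R(\alpha)}\big).\tag{11}$$

Also $\Psi(h)\le C\|h\|$. Put $\ell_*=C\tau_{\alpha'}/b_1$, with $C$ large enough that $\Psi(h_{t_0})/b_1\le\ell_*$.

*Step 2: the direction of the error is trapped.* We prove by induction, for $t\ge t_0$, that

$$h_t=\ell_t(\bar u+e_t),\quad e_t\perp\bar u,\quad \|e_t\|\le\epsilon,\quad e_t\text{ is confined},\quad 0<\ell_t\le\ell_*,$$

and that $\Psi(h_t)$ decreases. At time $t_0$ we have $e_{t_0}=0$.

Apply Lemma 3 at $\bar x=x_0+\ell_t\bar u$, whose normalized residual is $n$. To obtain a subgradient at this point, we need to change $\bar p$ only on $\{0<|x_0|\le\ell_*|\bar u|\}$. That set has measure at most

$$\mathbb P(0<|X_0|\le\sqrt{\ell_*})+\ell_*+o(1).$$

Choosing $\alpha'$ close to $\alpha_+$ makes this small. By (9), the subgradient hypothesis of the lemma then holds with $\nu$.

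On an admissible set $T'$, the symmetric matrix $1_{T'}\tilde B1_{T'}$ fixes $\bar u$. For $v\perp\bar u$ supported on $T'$, (10) gives

$$\|\Pi Av\|=\min_{a\in\mathbb R}\|A(v-a\bar u)\|\ge b_0\|v\|.$$

The other eigenvalues on $T'$ therefore lie in $[1-(1+\bar s)^2/c,\ 1-b_0^2/c]$. This proves (8) with a fixed $\mu>0$. Hence $h_{t+1}=\ell_t(\bar u+e')$, where $e'$ is confined and

$$\|e'\|\le(1-\mu)\epsilon+C(\epsilon^2+\nu).$$

After separating the component along $\bar u$, we get $\|e_{t+1}\|\le\|e'\|/(1-\|e'\|)\le\epsilon$, provided $\epsilon$ and then $\nu$ are small.

*Step 3: the size of the error decreases.* Put $\Delta=h_{t+1}-h_t$ and $n_t=r^{(t)}/\|r^{(t)}\|$. The update gives $p^+\in\partial|x^{(t+1)}|$ with

$$A^\top n_t+\alpha\gamma p^+=-c\Delta/\|r^{(t)}\| .$$

By Step 2, $\Delta$ is supported on an admissible set, $\|n_t-n\|\le C\epsilon$ and $\|A\Delta\|\le C\epsilon\|r^{(t)}\|$. Thus (10) gives

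$$\|r^{(t+1)}\|-\langle n_t,r^{(t+1)}\rangle
=\frac{\|A\Delta-\langle n_t,A\Delta\rangle n_t\|^2}{\|r^{(t+1)}\|+\langle n_t,r^{(t+1)}\rangle}
\le(c-\mu')\frac{\|\Delta\|^2}{\|r^{(t)}\|}$$

for some fixed $\mu'>0$, because $(1+\bar s)^2<2c$. Apply the subgradient inequality for $p^+$ at $x^{(t)}$ and at $x_0$. This gives, respectively,

$$\Psi(h_t)-\Psi(h_{t+1})\ge\mu'\|\Delta\|^2/\|r^{(t)}\|,\qquad \Psi(h_{t+1})\le C\|\Delta\| .$$

Also $\|r^{(t)}\|\le C\|h_{t+1}\|\le C\Psi(h_{t+1})/b_1$. Therefore

$$\Psi(h_t)\ge(1+b_2)\Psi(h_{t+1})$$

with $b_2>0$ independent of $t$ and $N$. By (11), $\ell_{t+1}\le\|h_{t+1}\|\le\ell_*$. This closes the induction and proves geometric convergence. □

### E. The response function and instability

We return to the effective process and the vectors $h_t$ of Appendix A. Put

$$\xi_t=-\gamma Sh_t,\qquad d_t=X^{(t)}-X_0,\qquad D_t=\eta_t'(U_t).$$

Matrices in this subsection are lower triangular and indexed by time. Let $D=\operatorname{diag}(D_t)$, let $L$ be the shift $(Lf)_{t+1}=f_t$, and let $\Sigma=\operatorname{diag}((-1)^t)$.

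By (4), $r=Kh$ for a deterministic matrix $K$ with unit diagonal. Thus

$$U_t=X^{(t)}+c^{-1}[K(\xi-d)]_t .\tag{12}$$

Let $\chi(t,j)=\partial X^{(t)}/\partial\xi_j$. Gaussian integration by parts gives $K=I-\gamma^2\mathbb E\chi$. Differentiating (12) gives $\chi=LD[\chi+c^{-1}K(I-\chi)]$.

Now put $Y=-\Sigma\chi\Sigma$ and $\Gamma=\gamma^2\mathbb EY$. Then $\Sigma K\Sigma=I+\Gamma$, and

$$Y=LD(B_0+B_1Y),\qquad B_0=\frac{I+\Gamma}c,\qquad B_1=\frac{\Gamma-(c-1)I}{c}.\tag{13}$$

For $s>0$ with $(1+s)^2>2c$, define

$$\phi(w)=c^{-1}\big[s+(1+s^2-c)w+sw^2\big].$$

Its coefficients are nonnegative, and $\phi(1)>1$. The function $w/\phi(w)$ increases on $[0,1]$, and its maximum over $w\ge0$ is at $w=1$. The power series $w(\zeta)$ solving $w=\zeta\phi(w)$ therefore has nonnegative coefficients and radius of convergence $1/\phi(1)<1$.

*Proof of Proposition 2.* Suppose that $\sigma_t$ is bounded. Replace $T$ by $\{D_m=1\}$ for a large $m$. After multiplying $\epsilon$ by a constant, we may assume that $T$ depends only on $X_0,Z_0,\dots,Z_m$, and that $\mathbb P(D_t\ne1_T)\le\epsilon$ for all $t\ge m$.

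*Step 1: a vector with a bounded orbit.* For $f\in\mathcal K$ orthogonal to $h_0,\dots,h_m$, put

$$Vf=1_TSf/\sqrt{\mathbb P(T)},\qquad a(f)_t=(-1)^t\langle f,h_t\rangle .$$

The variable $Sf$ is independent of $X_0,Z_0,\dots,Z_m$, so $\|Vf\|=\|f\|$. Integration by parts in $Sf$ gives

$$a(Vf)=Wa(f),\qquad W=\gamma\sqrt{\mathbb P(T)}\;\mathbb E[Y\mid T].$$

Since $W$ is strictly lower triangular, $Vf$ is again orthogonal to $h_0,\dots,h_m$. We may therefore iterate $V$.

Take $a=a(Q_{m+1})$. Restrict all matrices to times after $m$, and renumber these times from zero. This restriction preserves (13), by triangularity. We have

$$a_0\ne0,\qquad |(W^ka)_t|\le\sup_j\|h_j\|,\qquad (W^ka)_t=0\ \text{ for }t<k .\tag{14}$$

*Step 2: $W$ is close to $W_0=w(L)$.* Fix $\bar w\in(0,1)$ with $\phi(\bar w)>1$, and put $z=\bar w/\phi(\bar w)$. Then

$$z<\bar w,\qquad z<1/\phi(1),\qquad w(z)=\bar w,\qquad z\phi'(\bar w)<1 .$$

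Use the sequence norm $(\sum_t|f_t|^2z^{2t})^{1/2}$ and its operator norm. Then $\|L\|=z$ and $\|W_0\|\le\bar w$.

Fix $\varrho>0$ so small that $\bar w+\varrho<1$ and $z\phi'(\bar w+\varrho)<1$. We claim that $\|W-W_0\|\le2\varrho$ if $\epsilon$ is small enough.

Let $Y_1=L(B_0+B_1Y_1)$ be the solution of (13) with $D=I$ and the same $\Gamma$. Put $W_1=sY_1$. Subtracting the equations gives

$$Y-1_TY_1=(I-LDB_1)^{-1}L(D-1_T)(B_0+1_TB_1Y_1),\tag{15}$$

$$W_1-W_0=L[\phi(W_1)-\phi(W_0)]+c^{-1}L(\Gamma-sW_1)(sI+W_1).\tag{16}$$

If $\|\Gamma\|\le1$, then $\|B_1\|\le1$, and the inverse in (15) has norm at most $1/(1-z)$. For a deterministic sequence $f$, we have $\mathbb E\|(D-1_T)f\|\le\sqrt\epsilon\|f\|$. The last factor in (15) takes only two values, each of bounded norm. Consequently,

$$\|\Gamma-sW_1\|+\|W-W_1\|\le C\sqrt\epsilon,\tag{17}$$

where $C$ depends only on $s,c,\gamma_0$.

We now prove (17) and $\|W_1-W_0\|\le\varrho$ together, by induction on the size of the leading square block. All the blocks of size one vanish. The two bounds for size $k$ give $\|\Gamma\|\le s(\bar w+\varrho)+C\sqrt\epsilon\le1$ on that block. Because of the shift $L$, the blocks of $Y$ and $Y_1$ of size $k+1$ involve only that block of $\Gamma$. So (17) holds for size $k+1$. By (16), at that size we also have

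$$\|W_1-W_0\|\le z\phi'(\bar w+\varrho)\varrho+C'\sqrt\epsilon\le\varrho .$$

This proves the claim.

*Step 3: analytic continuation.* We construct an analytic family of left eigenvectors of $W$, of the kind studied by Cowen and Douglas [25]. Identify a sequence $f$ with $f(\zeta)=\sum_tf_t\zeta^t$ in the Hardy space of the disc $|\zeta|<z$. Then $W_0$ is multiplication by $w(\zeta)$.

Fix $v_1\in(z,\bar w)$. For $v$ in a small complex neighbourhood of $[0,v_1]$, put $\zeta_v=v/\phi(v)$ and

$$\psi_v^0(f)=f(\zeta_v),\qquad (\mathcal R_vf)(\zeta)=\frac{f(\zeta)-f(\zeta_v)}{w(\zeta)-v}.$$

The points $\zeta_v$ stay in a smaller disc. Moreover, with $w=w(\zeta)$,

$$\frac{\zeta-\zeta_v}{w-v}=\frac{s(1-wv)}{c\,\phi(w)\phi(v)} .$$

Here $\phi(w(\zeta))$ does not vanish on the closed disc, because $w=\zeta\phi(w)$ and $\phi(0)\ne0$. So $\psi_v^0$ and $\mathcal R_v$ are uniformly bounded and analytic in $v$. They satisfy

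$$\psi_v^0(W_0-v)=0,\qquad \mathcal R_v(W_0-v)=I.$$

Choose $\varrho$ so small that $2\varrho\sup_v\|\mathcal R_v\|<1$, and define

$$\psi_v=\psi_v^0\big(I+(W-W_0)\mathcal R_v\big)^{-1}.$$

Since $W-v=(I+(W-W_0)\mathcal R_v)(W_0-v)$, we have $\psi_vW=v\psi_v$. By (14),

$$v^k\psi_v(a)=\psi_v(W^ka)=O(z^k).$$

Thus $\psi_v(a)=0$ for $z<v\le v_1$. By analyticity, $\psi_0(a)=0$.

But $W-W_0$ is strictly lower triangular, so $\psi_0=\psi_0^0$. Hence $\psi_0(a)=a_0\ne0$, a contradiction. □

*Proof of Theorem 1(b).* Put $e_t=X^{(t)}-X_\alpha$ and $p_{t+1}=(U_t-X^{(t+1)})/\theta_t\in\partial|X^{(t+1)}|$. Since the run settles, (1) and (6) give

$$\mathsf A^*\mathsf Ae_t+\lambda_\alpha(p_t-p)\to0 .$$

Pair this with the bounded sequence $e_t$. Since $\langle p_t-p,e_t\rangle\ge0$, we obtain $\mathsf Ae_t\to0$, and then $p_t\to p$.

Outside $T=\{X_\alpha\ne0\}$ we have $|p|<1$ almost surely. So the support of $e_t$ outside $T$ has probability tending to zero. By (7), $\Pi e_t\to0$. Since $Jn$ does not vanish outside $T$, it follows that $e_t\to0$. This proves $\sigma_t^2\to E_\alpha$.

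Now $p_t\to p$ and $X^{(t)}\to X_\alpha$ imply $\mathbb P(\{X^{(t)}\ne0\}\triangle T)\to0$. Apply Proposition 2 with $s^2=P_\alpha/\delta<1$. As $\sigma_t$ is bounded, we must have $(1+s)^2\le2c$. □

*Proof of Theorem 1(c).* We use the Lyapunov function for parallel dynamics [26]. With $B=I-\mathsf A^*\mathsf A/c$ and $\theta=\lambda_\alpha/c$, put

$$\mathcal L(X,X')=\tfrac12\|X\|^2+\tfrac12\|X'\|^2-\langle X,BX'\rangle-c^{-1}\langle\mathsf A^*\mathsf y,X+X'\rangle+\theta\,\mathbb E(|X|+|X'|).$$

This function is symmetric. For large $t$, the iterate $X^{(t+1)}$ minimizes the $1$-strongly convex function $\mathcal L(\cdot,X^{(t)})$. So each step lowers $\mathcal L$ by at least $\frac12\|X^{(t+1)}-X^{(t-1)}\|^2$. If $\sigma_t$ is bounded, these terms are summable. By (b), the run does not settle. □

*Proof of Corollary 1.* Suppose $\delta>\delta_c$, and take $\alpha$ with $R(\alpha)<\delta$ and $P(\alpha)<\kappa_c\delta$. If $\sigma_\omega>0$, then $\alpha\in\mathcal I$ and $P_\alpha<\kappa_c\delta$. Equation (2) gives

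$$E_\alpha\le\frac{\sigma_\omega^2R(\alpha)}{1-R(\alpha)/\delta},$$

and Theorem 1(a) applies. If $\sigma_\omega=0$, let $\alpha\downarrow\alpha_+$ as in Appendix D.

Conversely, suppose that the limiting MSE and $\sigma_\omega$ both tend to zero along a sequence of settling runs. By Lemma 1 and Theorem 1(b), their parameters satisfy $P_\alpha\le\kappa_c\delta$, $R(\alpha,\tau_\alpha)\le\delta$ and $\tau_\alpha^2=\sigma_\omega^2+E_\alpha/\delta\to0$. The values of $\alpha$ are bounded, since otherwise $R(\alpha,\tau_\alpha)$ would diverge. Any limit point $\alpha$ has $R(\alpha)\le\delta$ and $P(\alpha)\le\kappa_c\delta$. Hence $\delta\ge\delta_c$. □

### F. Proof of Theorem 3

Suppose $\sigma_t\to0$. Then $U_t\to X_0$ in $\mathcal H$. For soft thresholding, $\min(|U_t|,\theta_t)=|U_t-X^{(t+1)}|\to0$ in $\mathcal H$, which forces $\theta_t\to0$.

*(a)* Take $T=\{X_0\ne0\}$. Then

$$\limsup_t\mathbb P(\{X^{(t)}\ne0\}\triangle T)\le1-\rho,\qquad |\gamma^2\rho-1|\le1-\rho .$$

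For $\rho$ close enough to $1$, Proposition 2 applies with $s=1$ and $\gamma_0=2$. It contradicts $\sigma_t\to0$.

*(b)* By the first paragraph, it suffices to treat shrinkage sequences. For $c=1$, equation (13) becomes

$$Y=LD(I+\Gamma+\Gamma Y),\qquad \Gamma=\gamma^2\mathbb EY.\tag{18}$$

Since $D_t\ge0$, all entries of $Y$ and $\Gamma$ are nonnegative. Since $U_t$ has a positive density, $\mathbb ED_t>0$. Hence $\Gamma(t+1,t)>0$ and $\Gamma(t+2,t)>0$ for every $t$.

Put $s^2=\rho/\delta$, so that $(1+s)^2>2$. Write $w(\zeta)=\sum_kw_k\zeta^k$ for the series of Appendix E. On $\{X_0\ne0\}$, we have $\min(D_t,1)\to1$ in probability. Induction on $k$ in (18) therefore gives, as $t\to\infty$,

$$\big(w_k/s-Y(t+k,t)\big)_+1_{\{X_0\ne0\}}\to0\ \text{ in probability},\qquad \liminf_t\Gamma(t+k,t)\ge sw_k .$$

The radius of convergence of $w$ is less than one, so the $w_k$ are unbounded. Thus there is a fixed $k$ with $\Gamma(t+k,t)\ge2$ for all large $t$.

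Let $H=(I-L\Gamma)^{-1}$. Its entries are sums over increasing paths with nonnegative weights. Hence

$$H(t,0)\ge H(t,j)H(j,0).\tag{19}$$

Jumps of length $2$ and $3$ have positive weight, so $H(t,0)>0$ for $t\ge2$. Late jumps of length $k+1$ have weight at least $2$. It follows that $H(t,0)$ grows at least exponentially.

Put $g_t=-\gamma Sr_t=(K\xi)_t$. These normal variables are independent of $X_0$ and have bounded variances. Let $C_0=\sup_{t,u}|\eta_t(u)-u|$. By (12),

$$d_{t+1}=[(I-K)d]_t+g_t+\beta_t,\qquad |\beta_t|\le C_0 .$$

Solving this recursion gives

$$(-1)^td_t=-H(t,0)X_0+\sum_{j=1}^t(-1)^jH(t,j)(g_{j-1}+\beta_{j-1}).\tag{20}$$

The variable

$$\Xi=\sum_{j\ge2}\frac{|g_{j-1}|+C_0}{H(j,0)}$$

is almost surely finite, and $(g_0,\Xi)$ is independent of $X_0$. Assume that $X_0$ is unbounded below; the other case is symmetric. Then the event

$$\{g_0\le-C_0,\ -X_0\ge\Xi+1\}$$

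has positive probability. On this event, the term $j=1$ in (20) is nonnegative. By (19), the later terms have total absolute value at most $H(t,0)\,\Xi$. Hence $|d_t|\ge H(t,0)\to\infty$ on the event, which contradicts $\sigma_t\to0$. □
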